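\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ai}{Ai}

\begin{document}
\title{Normal and Tracy--Widom approximation for longest common subsequences of hidden Markov words over growing alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent words of length $n$ are drawn from stationary hidden Markov models with $k$ letters, where $n^{\ep_0}\le k\le n^{3/2}$ for some $\ep_0>0$. The hidden chains are fixed, finite, irreducible and aperiodic, and all emission probabilities are comparable to $1/k$. When one of the two letter distributions stays away from the uniform one, the variance and the limit law of the length of the longest common subsequences are determined over this whole range. The limit is normal if and only if $k=o(\sqrt n)$. It is Tracy--Widom if $k/\sqrt n\to\infty$, and a convolution of the two in between. When both letter distributions are uniform, the Tracy--Widom limit holds down to $k=n^{1/(2+\kappa)}$, for a small absolute constant $\kappa>0$.
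\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)$ and $Y=(Y_1,\ldots,Y_n)$ be random words, and let $LC_n$ be the largest $r$ for which there are $i_1<\cdots<i_r$ and $j_1<\cdots<j_r$ with $X_{i_a}=Y_{j_a}$ for every $a$. We ask when $LC_n$ is close to a normal variable in the Kolmogorov distance
\[
d_K(U,V):=\sup_{t\in\mathbb R}|\PP(U\le t)-\PP(V\le t)|,
\]
and what it is close to otherwise.

Houdr\'e and Kerchev~\cite{HK2} carried the perturbative bounds of~\cite{C1,LRP} over to hidden Markov models. They name the normal approximation of $LC_n$, whose mean they had studied in~\cite{HK1}, as their initial motivation. Their applications concern other functionals, with emission laws comparable to the uniform law on a growing space, or with a number of letters that grows with $n$. The present paper answers the question about $LC_n$ in a setting of that kind.

Let $Z$ and $Z'$ be stationary, irreducible and aperiodic Markov chains on finite sets, with transition matrices not depending on $n$. Given $Z$, the letters $X_i\in\{1,\ldots,k\}$ are independent with laws $Q(Z_i,\cdot)$. The word $Y$ is produced in the same way from $Z'$ and $Q'$, and $(Z',Y)$ is independent of $(Z,X)$. We assume throughout that, for some positive constants $c_m,c_M,\ep_0$,
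\begin{equation}\label{eq:model}
\frac{c_m}{k}\le Q(z,x),\ Q'(z',x)\le\frac{c_M}{k},\qquad n^{\ep_0}\le k\le n^{3/2}.
\end{equation}
Let $p$ and $q$ be the laws of $X_1$ and $Y_1$, and set
\begin{gather*}
s:=\PP(X_1=Y_1),\qquad \alpha:=\frac qs-1,\qquad \beta:=\frac ps-1,\\
\varsigma^2:=\lim_{N\to\infty}\frac1N\Var\sum_{i=1}^N\big(\alpha(X_i)+\beta(Y_i)\big).
\end{gather*}
Then $s\asymp1/k$, and $\varsigma$ is bounded away from zero exactly when $p$ or $q$ stays away from the uniform law. In that case, Theorem~\ref{thm:main} shows that $LC_n-\E LC_n$ has asymptotically the same law and the same variance as
\begin{equation}\label{eq:limit}
\varsigma\sqrt{sn}\;\mathcal N+(sn^2)^{1/6}(\chi-\E\chi),
\end{equation}
where $\mathcal N$ is standard normal and $\chi$ is an independent GUE Tracy--Widom variable. The two terms have the same order when $k\asymp\sqrt n$.

To our knowledge this transition is new even for iid letters. For fixed alphabets, the variance is shown to be linear for strongly biased binary words in~\cite{LM}, and the central limit theorem is studied in~\cite{HI} under a lower bound on the variance. For large uniform alphabets, Kiwi, Loebl and Matou\v{s}ek~\cite{KLM} proved that $\E LC_n\sim2n/\sqrt k$, using the Baik--Deift--Johansson theorem~\cite{BDJ} on small blocks. Replacing the events $\{X_i=Y_j\}$ by independent events gives the solvable Bernoulli matching model~\cite{Sep,MN}. A normal term caused by random parameters appears, on top of Tracy--Widom fluctuations, in the solvable model of~\cite{GTW}. Increasing subsequences of a single Markov word over a fixed alphabet are treated in~\cite{HL,HKi}.

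Section~\ref{s:comp} states a comparison between $LC_n$ and a Bernoulli matching model with random parameters, and finds the asymptotics of that model. Section~\ref{s:bounds} contains the estimates that prove the comparison. The limit theorems follow in Section~\ref{s:app}.

\section{Comparison via Lindeberg's method}\label{s:comp}

In Sections~\ref{s:comp} and~\ref{s:bounds}, the word $Y$ has length $m\in[n/2,2n]$, and $LC$ is the length of the longest common subsequences of $X$ and $Y$. Set
\[
\eta:=k^{-1/2},\quad L:=\sqrt{snm},\quad \sigma:=L^{1/3},\quad
\Gamma:=\frac Ln\sum_{i=1}^n\alpha(X_i)+\frac Lm\sum_{j=1}^m\beta(Y_j).
\]
Thus $L\asymp\eta n$ and $L\ge ck^{1/6}$.

An event is \emph{likely} if it fails with probability $O(n^{-A})$. Here $A$ is arbitrarily large, and constants may depend on $A$, on the hidden chains and on the constants in~\eqref{eq:model}. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le n^\ep V$ is likely for every $\ep>0$. For numbers, $a\lesssim b$ means that $|a|\le n^\ep b+O(n^{-A})$ for every $\ep>0$. All estimates are uniform in the indices involved, and polynomially many likely events hold simultaneously.

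The \emph{site} $(i,j)$, in row $i$ and column $j$, is drawn at the point $(iL/n,jL/m)$ of $[0,L]^2$. Its coordinates are called time and height. A \emph{chain} is a sequence of points increasing strictly in both coordinates, and $M(\omega)$ is the largest size of a chain in a set $\omega$. Given the two words, let $\omega_0$ contain each site $(i,j)$ independently with probability
\[
K(X_i,Y_j),\qquad K(x,y):=q(x)p(y)/s.
\]
This kernel has the same marginals as the indicator of a match:
\begin{equation}\label{eq:marg}
\E K(X_1,y)=\PP(X_1=y),\qquad \E K(x,Y_1)=\PP(Y_1=x).
\end{equation}
Finally, fix
\[
\gamma:=10^{-7},\quad\kappa:=\gamma/4,\quad R:=\lceil k^\gamma\rceil,\quad v:=\sigma R^{-1/10},\quad \varphi(x):=(1+e^{-x/v})^{-1}.
\]

\begin{prop}\label{prop:comp}
Assume~\eqref{eq:model} and $n\le k^{2+\kappa}$. There is a deterministic $d=d(n,m)$ such that, uniformly in $x\in\mathbb R$ and $\vartheta\in\{0,1\}$,
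\[
\E\varphi(LC-d-\vartheta\Gamma-x)=(1+o(1))\,\E\varphi(M(\omega_0)-\vartheta\Gamma-x)+O(n^{-A}).
\]
The same holds with $1-\varphi$ in place of $\varphi$.
\end{prop}

\begin{rem}
The rows will be exchanged one at a time, as in Lindeberg's method (see~\cite{C0}). Each exchange costs about $\eta^3$. The total $n\eta^3$ reaches $\sigma$ exactly when $k\asymp\sqrt n$, so a bound on the size of the errors reaches neither the transition nor the normal regime. The main step, Proposition~\ref{prop:eq}, shows that the errors act as a deterministic shift.
\end{rem}

\subsection{Construction of the $\omega_i$}

Let the $U_{ij}$ be iid uniform variables, independent of the words and of the hidden chains. The \emph{true} version of row $i$ consists of the sites with $X_i=Y_j$. Its \emph{reference} version consists of those with $U_{ij}\le K(X_i,Y_j)$. Let $\omega_i$ have true rows $1,\ldots,i$ and reference rows $i+1,\ldots,n$. Then $M(\omega_n)=LC$.

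A set $S$ of sites is a bipartite graph on rows and columns. Its rank $\rk S$ is the number of edges in a spanning forest. Condition on the hidden chains and on all letters and uniform variables outside the rows and columns of $S$. Removing the leaves of the forest one at a time gives
\begin{equation}\label{eq:rank}
\PP(S\subseteq\omega_i\mid\cdots)\le(C/k)^{\rk S}.
\end{equation}
For a function $f$ of sets of sites, the difference operators are
\[
\Delta_Tf(\omega):=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(\omega\cup T'),\qquad\text{so that}\quad f(\omega\cup S)=\sum_{T\subseteq S}\Delta_Tf(\omega).
\]

\subsection{The reference model}\label{s:ref}

Write $K(X_i,Y_j)=a_ib_j$, with $a_i:=(1+\alpha(X_i))L/n$ and $b_j:=(1+\beta(Y_j))L/m$. Given the words, $\omega_0$ is the support of a matrix of independent geometric variables with parameters $a_ib_j$. Apply the RSK correspondence to this matrix with the columns in reverse order; see~\cite[Chapter 7]{St}. An insertion tableau of shape $\lambda$ then has probability proportional to the Schur polynomial $s_\lambda(a)$ times the product of the $b_j$ over its entries. By Schensted's theorem, $M(\omega_0)$ is the length of its first column.

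\begin{prop}\label{prop:ref}
Assume~\eqref{eq:model} and $n\le k^{2+\kappa}$. There is a deterministic $\mu$ such that $\chi_n:=(M(\omega_0)-\mu-\Gamma)/\sigma$ has the following properties. Its conditional law given $(X,Y)$ converges to the law of $\chi$, uniformly on a likely event, and $\PP(|\chi_n|>t)\le Ce^{-ct}+O(n^{-A})$.
\end{prop}

\begin{proof}
Let $E(z):=\prod_i(1+a_iz)/\prod_j(1+b_j/z)$. The identities of Gessel~\cite{Ge} and Borodin--Okounkov~\cite{BO} give
\begin{gather*}
\PP(M(\omega_0)\le N\mid X,Y)=\det(I-\mathcal K)_{\ell^2\{N,N+1,\ldots\}},\\
\mathcal K(x,y)=\sum_{l\ge1}\big([z^{x+l}]E\big)\big([z^{-y-l}]E^{-1}\big).
\end{gather*}
Put $S(\zeta):=\log E(e^\zeta)$. On $|\zeta|\le5$ we have $S(\zeta)=2L\sinh\zeta+O(\ep_nL)$, where $\ep_n\prec\eta+n^{-1/2}$. Hence $S'$ has a minimum $\tilde\mu$ on $[-1,1]$, at a point $\zeta_0=O(\ep_n)$. Set $\tilde\sigma^3:=S'''(\zeta_0)/2=L(1+O(\ep_n))$. For $|\zeta|\le4$,
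\begin{equation}\label{eq:S}
S(\zeta_0+\zeta)-S(\zeta_0)-\tilde\mu\zeta=\tilde\sigma^3\big(2\sinh\zeta-2\zeta+O(\ep_n|\zeta|^4)\big).
\end{equation}

Compute $[z^x]E$ on the contour $z=e^{\zeta_0+\zeta}$, where $\zeta=w+\mathrm i\tau$, $w=1/\tilde\sigma+\tau^2/100$ and $|\tau|\le\pi$. Since $\Re(2\sinh\zeta-2\zeta)\le-cw\tau^2+w^3$, the real part of~\eqref{eq:S} is at most $C-c\tilde\sigma^2\tau^2$. For $|\tau|\le\tilde\sigma^{-1}\ln n$, the expression~\eqref{eq:S} equals $(\tilde\sigma\zeta)^3/3+O(\tilde\sigma^{-1}\ln^5n)$. Therefore, uniformly for $\xi:=(x-\tilde\mu)/\tilde\sigma\ge-\ln n$,
\[
\tilde\sigma e^{x\zeta_0-S(\zeta_0)}[z^x]E=\Ai(\xi)+O(\tilde\sigma^{-1/2}e^{-\xi}).
\]
The contour $z=e^{\zeta_0-\zeta}$ gives the same estimate for $\tilde\sigma e^{S(\zeta_0)-x\zeta_0}[z^{-x}]E^{-1}$. After a conjugation, which leaves the determinant unchanged,
\[
\tilde\sigma\mathcal K(x,x')=\mathcal K_{\Ai}(\xi,\xi')+O(\tilde\sigma^{-1/2}e^{-\xi-\xi'}),
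\]
where $\mathcal K_{\Ai}$ is the Airy kernel. Hadamard's inequality, applied to the Fredholm series, yields the convergence of $(M(\omega_0)-\tilde\mu)/\tilde\sigma$ to $\chi$ and an exponential upper tail.

For the lower tail use $|\det(I-\mathcal K)|\le\exp(-\tr\mathcal K+\|\mathcal K\|_{HS}^2/2)$, see~\cite[Chapter 9]{Si}. On $(-t,\infty)$ one has $\|\mathcal K_{\Ai}\|_{HS}^2\le\tr\mathcal K_{\Ai}\asymp t^{3/2}$ for $t\ge1$. The errors are $o(1)$ when $t\le(\ln n)^{9/10}$. This gives the bound $Ce^{-ct^{3/2}}$ in that range, and the bound is already $O(n^{-A})$ at its end.

Lastly, let $\mu:=\min_{[-1,1]}\E S'$. Hoeffding's inequality for Markov chains gives $S'(\zeta)-\E S'(\zeta)=\Gamma+O_\prec((\eta+|\zeta|)\eta\sqrt n)$. So $\tilde\mu-\mu-\Gamma\prec\eta^2\sqrt n+\eta$, which is smaller than $\sigma$ by a power of $n$.
\end{proof}

\section{Quantitative bounds}\label{s:bounds}

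Only~\eqref{eq:model} is assumed until Section~\ref{s:end}. Three known results are used.
\begin{itemize}
\item[(F1)] A centered sum of $N$ consecutive values of a bounded function of $(Z_i,X_i)$, or of $(Z'_j,Y_j)$, is $O_\prec(\sqrt N)$, see~\cite{Pa}.
\item[(F2)] The longest chain of a unit Poisson process in a rectangle of area $a\le n^C$ has size $2\sqrt a+O_\prec(1+a^{1/6})$, see~\cite{BDJ,LoM,LMR}.
\item[(F3)] Let $V$ be a function of independent variables which changes by at most one when one of them is changed, and suppose that $V\ge a$ can always be certified by $a$ of them. If $\bar V$ is a median, then $\PP(|V-\bar V|\ge t)\le4e^{-t^2/(4\bar V+4t)}$, see~\cite{Ta}.
\end{itemize}
Revealing the letters one at a time, given the hidden chains, and applying Chernoff's bound also gives the following. Each unit square contains $O_\prec(1)$ points of $\omega_i$. For intervals $I,I'$ of heights, of length $\lambda\in[1,k^{1/100}]$,
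\begin{equation}\label{eq:twins}
\#\{(j,j')\in I\times I':j\ne j',\ Y_j=Y_{j'}\}\prec\lambda^2.
\end{equation}

\subsection{Bounds on nearly optimal chains}

Given $(Z,Y)$, the rows of $\omega_i$ are independent. Set $\delta:=k^{-1/5}$.

\begin{lem}\label{lem:poisson}
On a likely event depending only on $(Z,Y)$, the following holds for every rectangle with sides at most $k^{1/100}$. Given $(Z,Y)$, the points of $\omega_i$ in the rectangle can be coupled with a unit Poisson process so that, with probability at least $1-k^{-1/20}$, one set is obtained from the other by moving each point by at most $\delta$.
\end{lem}

\begin{proof}
Let $\lambda=k^{1/100}$. A site $(i',j)$ is occupied with conditional probability $g(Z_{i'},Y_j)$, where $g(z,y)=Q(z,y)$ in a true row and $g(z,y)=\sum_xQ(z,x)K(x,y)$ in a reference row. In both cases $g\le C/k$ and $\E g(Z_1,Y_1)=s$.

Cut the rectangle into cells of side $k^{-1/4}$. As $Z$ takes finitely many values, (F1) shows that the conditional mean number of points in a cell differs from its area by $O_\prec(k^{-1/2}k^{-1/8})$. By~\eqref{eq:twins}, the mean number of points sharing their row with another point of the rectangle is $O_\prec(\lambda^3\eta)$. Discard these points. Each row now has at most one point, and has one with probability $O(\lambda\eta)$. Le Cam's inequality couples the cell counts with those of the Poisson process, with error $O_\prec(\lambda^3\eta+\lambda^2k^{-1/8})$.
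\end{proof}

The \emph{deficit} of a chain of $\omega$ is $M(\omega)$ minus its size. A \emph{route} of deficit $r$ is a nondecreasing curve from $(0,0)$ to $(L,L)$ through a chain of deficit $r$. Let $\cP_r$ be the union of the routes of deficit at most $r$. The next two lemmas concern $\omega_i$. They remain true when a row is deleted, since this changes deficits by at most one.

\begin{lem}\label{lem:shape}
(i) The longest chain in a rectangle with sides $x,y$ and $h=x+y$ has size $2\sqrt{xy}+O_\prec(1+\sqrt h+k^{-1/200}h)$.

(ii) If a piece of a route of deficit at most $r$ has increments $x,y$ and $h=x+y$, then $|y-x|\prec1+\sqrt{rh}+h^{3/4}+k^{-1/400}h$.
\end{lem}

\begin{proof}
(i) We follow the block argument of~\cite{KLM}. If $h\le k^{1/100}$, the coupling of Lemma~\ref{lem:poisson} preserves the order of all coordinates with probability $1-o(1)$. So (F2) locates the conditional median, and (F3), applied to the rows, gives the claim. For larger $h$, cut the diagonal into pieces with $x+y\asymp k^{1/100}$ to get the lower bound. For the upper bound, cut a longest chain by antidiagonals at the same spacing and use $\sum\sqrt{x_ay_a}\le\sqrt{xy}$.

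(ii) Write $2\sqrt{xy}=h\sqrt{1-\tau^2}$, with $\tau=(y-x)/h$. The chain on any piece of the route is within $r+2$ of being the longest in the rectangle spanned by that piece. Halve the piece by an antidiagonal. By (i) and the uniform concavity of $\sqrt{1-\tau^2}$, the value of $\tau$ on each half differs from its value on the piece by $O_\prec(\sqrt{r/h}+h^{-1/4}+k^{-1/400})$, provided $h\ge1$. The whole route has $\tau=0$. Summing over scales proves the claim for dyadic pieces. Up to two ends of bounded length, any piece is a union of dyadic ones, at most two of each size.
\end{proof}

\begin{lem}\label{lem:thin}
For fixed $r$, the part of $\cP_r$ in any strip of width one, parallel to either axis, is covered by $O_\prec(1)$ unit squares. In particular, every row and every column has $O_\prec(\sqrt k)$ sites in $\cP_r$.
\end{lem}

\begin{proof}
Fix the strip and an integer $\nu$. Let $\lambda=n^\ep$, where $\ep$ is small and is chosen last. Call a step of a chain thin if one of its increments is less than $\lambda^{-2}$. By~\eqref{eq:rank}, the mean number of chains with $a$ points and only thin steps in a square of side $\lambda$ is at most $C^a\lambda^{3-a}$. It is therefore likely that none exists, for a large constant $a$. Let $\mathcal E$ be the event that this is so and that the preceding estimates hold with the factor $\lambda^{1/10}$ in place of $\prec$.

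Select, by a fixed rule, a maximal $\lambda^2$-separated subset of the part of $\cP_r$ in the strip, and let $V$ be its size. We show that
\begin{equation}\label{eq:V}
\E\Big[\binom V\nu\1_{\mathcal E}\Big]\le C\lambda^{7\nu l},
\end{equation}
with $l$ not depending on $\ep$. The lemma then follows from Markov's inequality, taking $\nu$ large and then $\ep$ small.

Take $\nu$ of the selected points, each with a route and its chain. By Lemma~\ref{lem:shape}, each chain has $\lambda/2$ consecutive points within distance $\lambda$ of the selected point, in a square of side $\lambda$. One of these steps is not thin, and so it spans a square of side $\lambda^{-2}$, which we call a gap. Along the diagonal of each gap take $l$ equal squares, and choose one site in each.

Discard the choices that use an occupied site, a row twice, or a row of one of the $\nu$ chains. Discard also those for which some interval of length $\lambda$, disjoint from the heights of a gap, contains the letter $Y_j$ for $l_0$ of the columns $j$ chosen in that gap. By~\eqref{eq:twins}, the latter form a fraction at most $Cn(\lambda^5\eta)^{l_0}$. This is $o(1)$ for some $l_0$ depending only on $\ep_0$. So at least $(ck\lambda^{-4})^{\nu l}$ choices remain.

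Now occupy each chosen site $(i',j)$. In a true row, reset $X_{i'}:=Y_j$. In a reference row, add the site. Call the result $\omega'$, and write $M=M(\omega_i)$.

A chain of $\omega'$ of size at least $M$ loses at most $\nu l$ points when the altered rows are deleted, so Lemma~\ref{lem:shape}(ii) applies to it. It crosses the rows of a gap within an interval of heights of length $\lambda$. It gains at most $l_0$ points there, unless that interval meets the gap, and by the separation this happens for at most one gap. Hence $M(\omega')\le M+l+\nu l_0$, while each gap lies on a chain of size at least $M-r+l$.

Put $r':=r+\nu l_0$ and $l:=2r'+1$. In $\omega'$, every gap lies on a chain of deficit at most $r'$. Every such chain has size greater than $M+\nu l_0$, and so passes within $O(\lambda)$ of a gap. Thus the part of $\cP_{r'}(\omega')$ in the strip locates the gaps up to $O(\lambda)$. Given $\omega'$, each chosen site is then one of at most $\lambda^3$ occupied sites.

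View the operation as acting on the discrete space of hidden states, letters and indicators of reference sites. A change in a true row multiplies the probability by at least $c$, and can be undone in at most $k$ ways. A change in a reference row multiplies it by at least $c/k$, and can be undone in one way. Double counting gives $(ck\lambda^{-4})^{\nu l}\,\E[\binom V\nu\1_{\mathcal E}]\le(Ck\lambda^3)^{\nu l}$, which is~\eqref{eq:V}.
\end{proof}

\subsection{Bounds on the exchange of one row}

Fix $i$, and let $\omega$ be $\omega_i$, or equivalently $\omega_{i-1}$, with row $i$ deleted. The sets $\cP_r$ now refer to $\omega$. For $x\in\mathbb R$ and $\vartheta\in\{0,1\}$, put
\[
f(\cdot):=\varphi(M(\cdot)-\vartheta\Gamma-x),\qquad\psi_i:=\varphi'(M(\omega)-\vartheta\Gamma-x).
\]
We use that $v\ge k^{1/100}$ and $|\varphi^{(a)}|\le C_av^{1-a}\varphi'$.

Let $u:=\lceil\ln^2n\rceil$. The \emph{band} of a row, or of a column, consists of the rows, or columns, whose index is within $u$ of it. For a set $J$ of columns, let $B_J$ be the set of sites in the band of row $i$ or in the band of a column of $J$. Call a set $T$ of sites \emph{anchored} if its part in row $i$ is $\{i\}\times J$, with $1\le|J|\le3$, and $T\subseteq B_J$. Let $\cT_i$ consist of the anchored sets of rank three, and of the anchored pairs whose row indices and column indices both differ by at most $u$. Define
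\[
W_T:=\1_{T\subseteq\omega_i}-\1_{T\subseteq\omega_{i-1}},\qquad c_T:=\E W_T,\qquad\Theta_i:=\sum_{T\in\cT_i}c_T\,\Delta_TM(\omega).
\]
Then $|c_T|\le Ck^{-\rk T}$. By stationarity, $c_T$ is unchanged when all the columns of $T$ are translated.

\begin{prop}\label{prop:row}
One has $\Theta_i\prec\eta^3$ and
\[
\E f(\omega_i)-\E f(\omega_{i-1})-\E[\psi_i\Theta_i]\lesssim\eta^3k^{-1/100}\,\E\psi_i.
\]
\end{prop}

\begin{proof}
\emph{Step 1: counting.} Let $S$ and $T$ have bounded size. Deleting the rows and columns of $S$, together with their terms in $\Gamma$, changes deficits by a bounded amount and $\psi_i$ by a bounded factor. So~\eqref{eq:rank} gives, for $\omega'\in\{\omega_{i-1},\omega_i\}$ and a larger constant $r'$,
\begin{equation}\label{eq:palm}
\E[\psi_i\1_{S\subseteq\omega'}\1_{T\subseteq\cP_r}]\le Ck^{-\rk S}\,\E[\psi_i\1_{T\subseteq\cP_{r'}}].
\end{equation}
The same holds without $\psi_i$.

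List the edges of a spanning forest of an anchored set, beginning with those in row $i$. Each edge lies in a band that is already known, so by Lemma~\ref{lem:thin} it has $O_\prec(\sqrt k)$ positions in $\cP_{r'}$. The occupied anchored sets of rank $a$ in $\cP_r$ therefore have total weight $\lesssim\eta^a\E\psi_i$. The pairs in $\cT_i$ have only $O_\prec(\sqrt k)$ positions, so their weight is $\lesssim\eta^3\E\psi_i$. Requiring one more occupied site of $\cP_r$, which raises the rank and lies in a known band, costs a further factor $\eta$.

A set $T\in\cT_i$ has at most four sites, and $\Delta_TM(\omega)=0$ unless $T\subseteq\cP_4$. The same count thus gives $\Theta_i\prec\eta^3$.

\emph{Step 2: expansion.} By Lemma~\ref{lem:shape}(ii), a longest chain crosses a band inside a rectangle of $O_\prec(\sqrt k)$ sites. By~\eqref{eq:rank}, it is likely that all chains in such rectangles have bounded size. So deleting boundedly many bands lowers $M(\omega)$ by at most a constant. There is then a constant $r$ with the following likely property. If any points of those bands are deleted and at most four sites are added, every longest chain still lies in $\cP_r$. Sites outside $\cP_r$ can thus be ignored in all the differences below.

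Adding row $i$ to $\omega$ raises $M$ by one if a single one of its sites does so, and otherwise leaves $M$ unchanged. The Bonferroni inequalities and Step~1 therefore allow us to keep only the terms $\Delta_{\{i\}\times J}f(\omega)$ with $|J|\le3$. Expand each of these over the points of $\omega\cap B_J$. The probability that $\omega\cap B_J\cap\cP_r$ has rank at least $a$ is $\lesssim\eta^a$, so this set is likely to have bounded size. Dropping the terms of rank at least four, we obtain
\begin{equation}\label{eq:exp}
\E f(\omega_i)-\E f(\omega_{i-1})-\sum_{\substack{T\text{ anchored}\\ \rk T\le3}}\E[W_T\,\Delta_Tf(\omega\setminus B_J)]\lesssim\eta^4\,\E\psi_i.
\end{equation}

\emph{Step 3: cancellation.} Consider a term of~\eqref{eq:exp} with $T\notin\cT_i$. For the moment, remove from $\Gamma$ the letters of the bands in $B_J$. Given the letters outside its band, a letter has its stationary law up to an error $Ce^{-cu}$, which is negligible. There are three cases.

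If $T=\{(i,j)\}$, then $W_T$ has mean zero, by~\eqref{eq:marg}, when averaged over $U_{ij}$ and either one of $X_i$ and $Y_j$. If $T$ has a second site outside row $i$, that site misses the band of row $i$ or the band of column $j$, and we average over $X_i$ or $Y_j$ accordingly. If $T=\{(i,j),(i,j')\}$ with $|j-j'|>u$, averaging over $Y_j$, $Y_{j'}$ and the two uniform variables gives $q(X_i)^2-q(X_i)^2=0$.

The part removed from $\Gamma$ is $O_\prec(\eta)$. Restoring it costs $\lesssim\eta^2(\eta/v)\E\psi_i$ for the sets of rank two. For those of rank one, use Taylor's formula. The linear term is a function of the letters of $X$ plus a function of the letters of $Y$, and each is cancelled by one of the two averages. The remainder is $\lesssim\eta(\eta/v)^2\E\psi_i$.

\emph{Step 4: factorization.} Let $T\in\cT_i$, and let $B$ be the union of the bands of all its rows and columns. Replacing $\omega\setminus B_J$ by $\omega\setminus B$ has no effect unless $\omega\cap\cP_r$ has a site $z\in B\setminus B_J$.

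Such a site raises the rank. Otherwise its row and column would be joined in $T$ by a path of three edges. This path would contain every vertex of $T$, so its other row would be $i$, and the column of $z$ would lie in $J$. By Step~1, the replacement costs $\lesssim\eta^4\E\psi_i$ in total. So does the removal from $\Gamma$ of the letters in the bands of $T$.

After these changes, $W_T$ is independent of the other factor up to $Ce^{-cu}$, and can be replaced by $c_T$. We then restore $\Gamma$ and the deleted points at the same cost, by~\eqref{eq:palm} with $S$ a single site. Finally,
\[
\Delta_Tf(\omega)=\psi_i\Delta_TM(\omega)+O(\psi_i/v)\1_{T\subseteq\cP_4}.\qedhere
\]
\end{proof}

\subsection{Bounds on the reference profile}

A time $t$ is in the \emph{bulk} if $\min(t,L-t)\ge Lk^{-1/2000}$. Put $L_1:=Lk^{-1/500}$, and let $G_t(y)$ be the size of the longest chain of $\omega_0$ in $(t,L]\times(y,L]$. The next lemma is a one-sided version of the resampling arguments of~\cite{CH}.

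\begin{lem}\label{lem:G}
Let $t$ be in the bulk and $h\le k^{1/1000}$.

(i) If $[y,y+h]\subseteq[t-2L_1,t+2L_1]$, then $G_t(y)-G_t(y+h)=h+O_\prec(1+\sqrt h)$.

(ii) Let $F$ be a bounded integer-valued function determined by $(X,Y)$, and let $H:=F+G_t$ on $[t-L_1,t+L_1]$. Put $\psi:=\varphi'(\max H-\vartheta\Gamma-x)$. Then
\[
\E\big[\psi\,\1_{\operatorname{diam}\{H\ge\max H-r\}>h}\big]\lesssim(1+r)h^{-1/2}\,\E\psi.
\]
\end{lem}

\begin{proof}
We may assume $h\ge10$. Condition on $(X,Y)$. By (F1), $b(I):=\sum_{j\in I}b_j=|I|(1+O_\prec(\sqrt\eta))$ for intervals of heights with $|I|\ge1$.

The jumps of $G_t$ are the entries of the first column of the tableau of Section~\ref{s:ref}, built from the rows after time $t$. Replace a jump at $j$ by a jump at a vacant $j'>j$. In the reversed order this decreases the first column entrywise. The result is again a semistandard tableau, and its probability is multiplied by $b_{j'}/b_j$.

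Let $I$ lie below $I'$, and let $E$ be a set of profiles with $a$ jumps in $I$ and $a'$ jumps in $I'$. Let $E'$ be the set obtained from $E$ by moving one jump from $I$ to $I'$ in all possible ways. Double counting gives
\begin{equation}\label{eq:move}
\PP(E')\ge\frac{a}{b(I)}\cdot\frac{b(I')-C\eta a'}{a'+1}\,\PP(E).
\end{equation}

(i) Let $I^-$ and $I^+$ be the intervals of length $L_1$ just below and just above $[t-2L_1,t+2L_1]$. By Lemma~\ref{lem:shape}(i), it is likely that the density of jumps in each is $1+O(k^{-1/1000})$. Suppose that $I=(y,y+h]$ has more than $h+2n^\ep\sqrt h$ jumps. Move $\lfloor n^\ep\sqrt h\rfloor$ of them to $I^+$, one at a time. By~\eqref{eq:move}, each move multiplies the probability by at least $1+n^\ep/(2\sqrt h)$. The initial probability was thus at most $e^{-cn^\ep}$, for each value of the two counts. If $I$ has too few jumps, move jumps from $I^-$ to $I$ instead.

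(ii) Cut the heights into intervals of length $h/10$. On the event in question, let $I_0$ be the first interval containing a maximizer of $H$, and let $I_{-1},I_1$ be its neighbors. Some point outside these three intervals has $H\ge\max H-r$. Restrict to profiles satisfying (i), and split the event according to $I_0$, to $\max H$, and to the counts in $I_{\pm1}$.

For $1\le l\le n^{-\ep}\sqrt h$, move $l$ jumps from $I_{-1}$ to $I_1$. By~\eqref{eq:move}, at least half of the probability is retained. The function $H$ rises by $l$ on $I_0$, by at most $l$ on $I_{\pm1}$, and not at all elsewhere. So $\psi$ changes by a bounded factor. The new profile determines $I_0$ up to three choices. It then determines $l$ up to $r+1$ choices, through the difference between its maximum and its maximum outside the three intervals. Summing over $l$ proves the claim.
\end{proof}

\subsection{Local equilibrium}

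Set $D:=R^{30}$, $\ell:=R^{700}$ and $W:=R^{630}=\ell^{9/10}$.

\begin{prop}\label{prop:eq}
There are deterministic $\theta_i$, with $|\theta_i|\le\eta^3R^{1/10}$ and not depending on $x$ or $\vartheta$, such that the following holds. Let $[t_0,t_0+3\ell]$ lie in the bulk, and let $\mathcal R$ be the set of rows with times in $[t_0+\ell,t_0+2\ell)$. Then
\[
\sum_{i\in\mathcal R}\big|\E[\psi_i\Theta_i]-\theta_i\E\psi_i\big|\le C\eta^3R^{-1/3}\sum_{i\in\mathcal R}\E\psi_i+O(n^{-A}).
\]
\end{prop}

We show that the neighborhood of a longest chain has an essentially fixed law, whatever happens far from it. A result of this type for exponential last passage percolation is proved in~\cite{MSZ}. Here the earlier rows are not solvable, and we use the entropy method of~\cite{GPV} for Hammersley's process~\cite{AD}. The method gives an estimate in total variation because only $W\ll\ell$ particles are relevant during a time $\ell$.

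\begin{proof}
Let $\mathcal O$ be generated by $Z$, $Y$, and the letters and uniform variables of the rows with times outside the slab $(t_0,t_0+3\ell]$. Let $F_0(y)$ be the size of the longest chain of $\omega$ in $[0,t_0]\times[0,y]$. Set
\[
H_0(y):=F_0(y)+G_{t_0+3\ell}(y+3\ell),\qquad|y-t_0|\le L_1,
\]
and let $y_*$ be a maximizer. These objects are $\mathcal O$-measurable and are the same for all $i\in\mathcal R$. So is $\psi:=\varphi'(\max H_0-\vartheta\Gamma^\circ-x)$, where $\Gamma^\circ$ omits from $\Gamma$ the rows of the slab.

Call an event $E$ \emph{rare} if $\E[\psi\1_E]\lesssim R^{-1/2}\E\psi$. We discard rare events as they arise. Fix $i\in\mathcal R$, and let $t$ be its time.

\emph{Step 1: localization.} Consider a route of deficit at most $\ell^{1/3}$ through $(t_0,y)$ and $(t_0+3\ell,y'+3\ell)$. By Lemma~\ref{lem:shape}(ii), $|y-t_0|=o(L_1)$ and $|y'-y|\le\ell$. Let $e$ bound the error in the formula $2\sqrt{\text{area}}$ for rectangles of the slab with sides $O(\ell)$. By Lemma~\ref{lem:G}(i), the chain has size at most
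\[
H_0(y)+6\ell-c\frac{(y'-y)^2}{\ell}+O_\prec\big(1+\sqrt{|y'-y|}\big)+e\le H_0(y)+6\ell+O_\prec(\ell^{1/3})+e.
\]
On the other hand, $M(\omega)\ge H_0(y_*)+6\ell-e$.

Lemma~\ref{lem:shape}(i) gives $e\prec\sqrt\ell$. Hence $\psi_i=\psi(1+O(\ell/v))$ is likely, and $H_0(y)\ge\max H_0-\ell^{0.6}$. By Lemma~\ref{lem:G}(ii), $|y-y_*|\le\ell^2$ outside a rare event.

Given $\mathcal O$, use Lemma~\ref{lem:poisson} to couple the points of the slab with heights in $[y_*-2\ell^2,y_*+2\ell^2]$ to a unit Poisson process $\Pi$. In this region (F2) gives $e\prec\ell^{1/3}$, so that $H_0(y)\ge\max H_0-\ell^{0.35}$ and $|y'-y|\le\ell^{0.7}$. A second use of Lemma~\ref{lem:G}(ii) shows that, outside a rare event, all such routes satisfy
\begin{equation}\label{eq:entry}
|y-y_*|\le2\ell^{3/4},\qquad|y'-y_*|\le2\ell^{3/4}.
\end{equation}
By Lemma~\ref{lem:shape}(ii), they stay within $O_\prec(\ell^{3/4})$ of the line of slope one through $(t_0,y_*)$ while in the slab. The maximality of $y_*$ and Lemma~\ref{lem:G}(i) also give, for $|z|\le2\ell^{3/4}$,
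\begin{equation}\label{eq:init}
\begin{split}
F_0(y_*+z)-F_0(y_*)&\le z+\ell^{0.4},\\
G_{t_0+3\ell}(y_*+3\ell+z)-G_{t_0+3\ell}(y_*+3\ell)&\le-z+\ell^{0.4}.
\end{split}
\end{equation}

\emph{Step 2: the profiles near row $i$.} Let $F(y)$ be the size of the longest chain of $\omega$ in $[0,t-R]\times[0,y]$. Let $G(y):=G_{t+R}(y+2R)$ and $H:=F+G$, for $|y-t+R|\le L_1$, and put $\Sigma:=\{H\ge\max H-R^2\}$. Outside a rare event, the following hold.
\begin{itemize}
\item[(a)] If a route of deficit at most $4$ passes through $(t-R,y)$ and $(t+R,y'+2R)$, then $y,y'\in\Sigma$. Moreover, $\max H=M(\omega)-O(R)$.
\item[(b)] The set $\Sigma$ has diameter at most $R^5$, and $G$ has $O(R^5)$ jumps in its convex hull.
\item[(c)] Every $T\in\cT_i$ contained in $\cP_4$ lies between the times $t-R/2$ and $t+R/2$.
\item[(d)] Within distance $2D$ of $\Sigma$, the increments of $F$ and of $-G$ differ from those of the identity by $O_\prec(D^{2/3})$.
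\end{itemize}

For (a), Lemma~\ref{lem:shape} shows that $|y-y'|\le R/2$ and that the chain has $O(R)$ points between the times $t-2R$ and $t+2R$. Deleting them shows that $H(y)$ and $H(y')$ are at least $M(\omega)-O(R)$, while $H\le M(\omega)$ everywhere. Statement (b) now follows from Lemma~\ref{lem:G}.

For (c), Lemma~\ref{lem:G}(ii) at time $t$ shows that the section of $\cP_4$ at that time has diameter at most $R/10$, outside a rare event. A site of $T$ outside the band of row $i$ has height within one unit of this section. Its route meets the section, and Lemma~\ref{lem:shape}(ii) applies.

For (d), the claim on $G$ is Lemma~\ref{lem:G}(i). Let an optimal route pass through $(t-R,y_0)$. Follow it up to time $t-R-D^{4/3}$, and from there take a longest chain to $(t-R,y)$. For $|y-y_0|\le3D$, Lemma~\ref{lem:shape} gives
\[
F(y)\ge F(y_0)+y-y_0-O_\prec(D^{2/3}).
\]
The opposite bound follows from $H(y)\le H(y_0)+O(R)$.

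\emph{Step 3: passage to a circle.} Translate $(t_0,y_*)$ to the origin and normalize $F_0(0)=0$. Extend the points of $\Pi$ in the tube $\{(\tau,y):-W/2\le y-\tau<W/2\}$ periodically in height, with period $W$. Put
\[
\hat F_0(y):=\max\{F_0(z)+aW:\ |z|\le2\ell^{3/4},\ a\in\mathbb Z,\ z+aW\le y\}.
\]
Let $\hat F_\tau(y)$ be the maximum over $z\le y$ of $\hat F_0(z)$ plus the size of the longest periodic chain in $(0,\tau]\times(z,y]$. Then $\hat F_\tau(y+W)=\hat F_\tau(y)+W$. The jumps of $\hat F_\tau$ are $W$ particles on a circle of length $W$. When a Poisson point arrives at height $y$, the first particle above $y$ moves to $y$. This is Hammersley's process.

Let $\hat F:=\hat F_{t-R}$. Construct $\hat G$ in the same way, backwards from time $3\ell$ to time $t+R$, and shifted by $2R$ like $G$. Given $\mathcal O$, the functions $\hat F$ and $\hat G$ and the points of $\Pi$ between the times $t-R$ and $t+R$ are independent. Put $\hat H:=\hat F+\hat G$ on the range $|y-t|\le\ell^{0.8}$.

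The periodic process is Poisson in rectangles of height at most $W$. Cutting chains as in Lemma~\ref{lem:shape}(i) and using (F2), a periodic chain with increments $x_1,y_1$ has size at most
\[
x_1+y_1-(\sqrt{x_1}-\sqrt{y_1})^2+O_\prec\big((W+x_1+y_1)W^{-2/3}\big).
\]
Take $y$ in the above range. By~\eqref{eq:init}, a competitor for $\hat F(y)$ that visits the complement of the tube has value at most $y+t-R-c\ell^{0.8}$. Starting from the origin gives at least $y+t-R-C\ell^{0.6}$. So optimal competitors start with $a=0$ and stay in the tube. The same is true for $\hat G$.

With conditional probability $1-O(\ell^{10}\delta)$, the coordinates of the points of $\Pi$ are more than $4\delta$ away from one another, from the initial particles, and from the times $0,t,t\pm R,3\ell$, and no two heights differ by a number within $4\delta$ of $2R$. The displacements in the coupling then change no relevant order relation. Up to these displacements, $\hat F\le F$ and $\hat G\le G$ on the range, since the optimal competitors are chains of $\omega$.

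Equality holds wherever $H\ge\max H-D$. Indeed, at such a point the optimal chains for $F$ and $G$ together have deficit at most $2D\le\ell^{1/3}$, and Step~1 applies to them. By (d), this includes all points within distance $2D$ of $\Sigma$.

Define the \emph{summit} $\rho$ as the piece of $\hat H$ between its first arrival at the level $\max\hat H-R^2$ and its last departure from that level, translated to start at the origin. Its up steps are the jumps of $\hat F$ and its down steps are those of $\hat G$. By (a) and (c), the sets $T$ outside the times $t\pm R$ contribute nothing to $\Theta_i$. For the others, $\Delta_TM(\omega)$ is computed by maximizing
\[
F(y)+\big(\text{longest chain in }(t-R,t+R]\times(y,y'+2R]\big)+G(y')
\]
over $y,y'$ in the convex hull of $\Sigma$, with subsets of $T$ added.

Perform this computation with $\rho$ and with the points of $\Pi$ translated along with it, extending $c_T$ to all columns $j\in\mathbb Z$ by translation. Truncate the resulting sum at $\pm\eta^3R^{1/10}$, and call it $\Theta^*_i$. It is a fixed function of $\rho$ and of an independent unit Poisson process.

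After a translation by a whole number of columns, the two computations differ only for sets $T$ with a coordinate within $2\delta$ of that of a point or a jump. The sum of $|c_T|$ over these sets is at most $\eta^3\delta\ell^{20}$, because every coordinate of $T$ is within $u$ of $i$ or of a freely chosen coordinate. Since $\Theta_i\prec\eta^3$, we conclude that, outside a rare event,
\begin{equation}\label{eq:star}
|\Theta_i-\Theta_i^*|\le\eta^3/R.
\end{equation}

\emph{Step 4: entropy.} Condition on $\mathcal O$. Displace the initial particles by independent uniform amounts in $[0,\delta]$. On the event of Step~3, this does not affect $\hat H$. The uniform law $\pi$ of $W$ particles on the circle is stationary. Let $f_\tau$ be the density at time $\tau$ with respect to $\pi$, and write $\xi^y$ for the configuration $\xi$ after an arrival at $y$. The inequality $a\ln(b/a)\le2\sqrt a(\sqrt b-\sqrt a)$ and stationarity give
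\[
\frac{d}{d\tau}\int f_\tau\ln f_\tau\,d\pi\le-\mathcal D(\sqrt{f_\tau}),\qquad\mathcal D(g):=\iint(g(\xi^y)-g(\xi))^2\,dy\,\pi(d\xi).
\]
The initial entropy is at most $W\ln(W/\delta)$. Hence $\int\mathcal D(\sqrt{f_\tau})\,d\tau\le CW\ln n$.

Cut the circle into arcs of length $D$, with an independent uniform offset. To \emph{refresh} a configuration means to redraw, uniformly in its arc, each particle whose arc holds at most $2D$ particles. Let $\mathcal F$ be generated by the counts and by the contents of the other arcs. Then
\begin{equation}\label{eq:poincare}
\E_\pi\Var_\pi(g\mid\mathcal F)\le CD^2\,\mathcal D(g).
\end{equation}
To see this, apply the Efron--Stein inequality to the particles. In an arc with $N\le2D$ particles, let $\xi^+=\{z_1<\cdots<z_{N+1}\}$ consist of $N+1$ uniform points. Redrawing a particle compares $\xi^+$ minus one point with $\xi^+$ minus another. By the Cauchy--Schwarz inequality, the arc contributes at most
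\[
N^2\sum_{a=1}^N\E\big(g(\xi^+\setminus z_a)-g(\xi^+\setminus z_{a+1})\big)^2.
\]
Each difference here is the effect of an arrival at $z_a$. So the contribution is at most $N^2(N+1)/D$ times the part of $\mathcal D(g)$ coming from that arc, and~\eqref{eq:poincare} follows.

For a density $f_\tau$ one has $\|f_\tau-\E_\pi[f_\tau|\mathcal F]\|_1\le4\|\sqrt{f_\tau}-\E_\pi[\sqrt{f_\tau}|\mathcal F]\|_2$. Also, the law changes by $O(W\eta)$ in total variation between the times of consecutive rows. So, on average over $i\in\mathcal R$, refreshing both $\hat F$ and $\hat G$ on the same arcs changes their conditional law by at most
\[
CD\sqrt{W\ell^{-1}\ln n}+CW\eta\le R^{-1}.
\]

\emph{Step 5: the law of the summit.} Let $E$ be the event that
\begin{itemize}
\item the summit has length $|\rho|\le2R^5$ and at most $R^6$ steps, and lies inside one arc of the range;
\item $\hat F$ and $\hat G$ each have between $D-D^{0.7}$ and $D+D^{0.7}$ jumps in that arc;
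\item at both ends of that arc, $\hat H\ge\max\hat H-D^{0.7}$.
\end{itemize}
By (b), (d) and the random offset, the complement of $E$ is rare.

Work with the refreshed law. Fix an arc, and condition on the counts and on everything outside it. On the arc, $\hat H$ is a uniform path with prescribed numbers of up and down steps, $N$ in all. Fix also the level at which the summit starts. Let $w$ be the sum of the heights of this level above the two ends of the arc. On $E$, $N=2D+O(D^{0.7})$ and $w=O(D^{0.7})$.

If $\rho$ has $2j$ steps, then $N':=N-2j$ steps remain. Those before the summit, followed by those after it read backwards, form a first passage to the level $w$. By the ballot theorem, there are $\frac w{N'}\binom{N'}{(N'+w)/2}$ such sequences. Their positions fill a volume $(D-|\rho|)^{N'-1}/(N'-1)!$. Let $d\rho$ be the counting measure on the signs of the summit, times Lebesgue measure on its length and on the positions of its steps. The density of $\rho$ is proportional to
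\[
\frac{(D-|\rho|)^{N'-1}}{\big(\frac{N'+w}2\big)!\,\big(\frac{N'-w}2\big)!}=C(N,w)\,e^{-2|\rho|}\big(1+O(R^6D^{-0.3})\big).
\]
So, given $E$, the law of $\rho$ is within $O(R^{-3})$ of the normalized measure $e^{-2|\rho|}d\rho$ on the summits of length at most $2R^5$ with at most $R^6$ steps. This law does not depend on $\mathcal O$. Let $\theta_i$ be the mean of $\Theta_i^*$ under it.

As $\psi$ is $\mathcal O$-measurable,~\eqref{eq:star} and Step~4 show that the average over $i\in\mathcal R$ of $|\E[\psi\Theta_i]-\theta_i\E\psi|$ is $\lesssim\eta^3R^{1/10}R^{-1/2}\,\E\psi$. It remains to recall that $\psi_i=\psi(1+O(\ell/v))$ is likely.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}\label{s:end}

Group the rows by time intervals of length $\ell$. Proposition~\ref{prop:eq} covers all but $O(nk^{-1/2000})$ rows. For the remaining rows set $\theta_i:=0$. Put
\[
d_i:=\theta_1+\cdots+\theta_i,\qquad\Phi_i:=\E\varphi(M(\omega_i)-d_i-\vartheta\Gamma-x).
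\]
Since $\varphi'\le\varphi/v$, Proposition~\ref{prop:row} gives $\Phi_i-\Phi_{i-1}\lesssim\eta^3\Phi_{i-1}/v$ for each row that is not covered.

For a covered group $\{i_1+1,\ldots,i_2\}$, apply Propositions~\ref{prop:row} and~\ref{prop:eq} with $x+d_{i_1}$ in place of $x$. The exchanges contribute the main term $\sum\theta_i\E\psi_i$. The shift by $d_{i_2}-d_{i_1}=o(1)$ removes this term, because the weights in the group are likely to agree up to factors $1+O(\ell/v)$. Hence
\[
|\Phi_{i_2}-\Phi_{i_1}|\le C(i_2-i_1)\eta^3R^{-1/3}\,\Phi_{i_1}/v+O(n^{-A}).
\]
When $n\le k^{2+\kappa}$, the relative errors add up to at most
\[
C\frac{n\eta^3R^{-1/3}}{v}\le C\Big(\frac n{k^2}\Big)^{2/3}R^{1/10-1/3}\le CR^{-1/15}.
\]
This proves the proposition with $d:=d_n$. For $1-\varphi$, use $\varphi'\le(1-\varphi)/v$. \qed

\section{Applications}\label{s:app}

\subsection{The limit law and the variance}

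\begin{thm}\label{thm:main}
Let $X$ and $Y$ be independent stationary hidden Markov words of length $n$, with fixed finite, irreducible and aperiodic hidden chains, satisfying~\eqref{eq:model}. Assume that $\liminf_n\varsigma>0$, or that $n\le k^{2+\kappa}$. Then
\[
\Var LC_n\sim\varsigma^2sn+(sn^2)^{1/3}\Var\chi,
\]
and, with $\mathcal N$ and $\chi$ independent,
\[
d_K\Big(LC_n-\E LC_n,\ \varsigma\sqrt{sn}\;\mathcal N+(sn^2)^{1/6}(\chi-\E\chi)\Big)\longrightarrow0.
\]
\end{thm}

\begin{proof}
Here $\Gamma=\sqrt s\sum_{i\le n}(\alpha(X_i)+\beta(Y_i))$. Solving Poisson's equation writes this sum as $O(1)$ plus a martingale with bounded increments and predictable variation $n\varsigma^2+O_\prec(\sqrt n)$. Apply the martingale central limit theorem and Freedman's inequality. If $\varsigma\ge n^{-1/10}$, then $\Gamma/(\varsigma\sqrt{sn})$ converges to $\mathcal N$, with all its moments. If $\varsigma<n^{-1/10}$, then $\Gamma\prec\eta n^{2/5}$, which is negligible compared with $\sigma$ when $n\le k^{2+\kappa}$. By passing to subsequences, it suffices to treat two cases.

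\emph{Case 1: $n\le k^{2+\kappa}$.} By Proposition~\ref{prop:ref}, $M(\omega_0)-\mu=\Gamma+\sigma\chi_n$, where $\chi_n$ is asymptotically independent of $\Gamma$ and converges to $\chi$ with all its moments. Both conclusions thus hold for $M(\omega_0)$.

Apply Proposition~\ref{prop:comp} with $\vartheta=0$. As $v=o(\sigma)$, the variables $LC_n-d-\mu$ and $M(\omega_0)-\mu$ have the same limit laws after division by the standard deviation of~\eqref{eq:limit}. The proposition also gives
\[
\PP(|LC_n-d-\mu|>x)\le C\,\PP(|M(\omega_0)-\mu|>x/2)+Ce^{-x/(2v)}+O(n^{-A}).
\]
All these variables are polynomially bounded, so the first two moments converge as well.

\emph{Case 2: $n>k^{2+\kappa}$.} Now $\varsigma$ is bounded below and $\sigma^2=o(sn)$. It suffices to prove
\begin{equation}\label{eq:ES}
\Var(LC_n-\Gamma)\lesssim k^{-\kappa/6}\,\eta^2n.
\end{equation}
Cut both words into blocks with lengths between $n_0:=\lceil k^{2+\kappa/2}\rceil$ and $2n_0$. Consider a block of $X$ of length $n'$, and a segment of $Y$ of length $m'\in[n'/2,2n']$. Write $LC^*$ and $\Gamma^*$ for the quantities attached to this pair. Propositions~\ref{prop:comp}, with $\vartheta=1$, and~\ref{prop:ref} give a deterministic $e(n',m')$ such that, simultaneously for all such pairs,
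\begin{equation}\label{eq:block}
LC^*-\Gamma^*-e(n',m')\prec(\eta n_0)^{1/3}.
\end{equation}
Here $n_0$ and $n$ are each bounded by a power of the other, so they give the same meaning to $\prec$.

We use the representation of~\cite[Section 2.1]{HK2}. For each position and each possible previous hidden state, an independent instruction specifies the next hidden state and letter. Resample the instructions of one block, obtaining a word $\tilde X$. After the block, the two hidden chains move independently until they meet, and they agree from then on. Their meeting time has exponential tails, so $X$ and $\tilde X$ differ in $O_\prec(1)$ letters outside the block.

By Lemma~\ref{lem:shape}(ii), an optimal route for $(X,Y)$ pairs the block with a segment of $Y$ for which $m'/n'=1+O_\prec(k^{-1/400})$. Keep the rest of the alignment, discard the letters altered outside the block, and optimize again over this pair. Applying~\eqref{eq:block} to both words,
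\[
\widetilde{LC}_n-LC_n\ge\sqrt{m'/n'}\,(\tilde\Gamma-\Gamma)-O_\prec\big((\eta n_0)^{1/3}\big).
\]
The roles of $X$ and $\tilde X$ can be exchanged, and $\tilde\Gamma-\Gamma\prec\eta\sqrt{n_0}$ by (F1). So the resampling changes $LC_n-\Gamma$ by
\[
O_\prec\big((\eta n_0)^{1/3}+k^{-1/400}\eta\sqrt{n_0}\big)=O_\prec\big(k^{-\kappa/12}\eta\sqrt{n_0}\big).
\]
The same holds for the blocks of $Y$. There are $O(n/n_0)$ blocks, and the Efron--Stein inequality yields~\eqref{eq:ES}.
\end{proof}

\subsection{The transition}

The hypothesis on $\varsigma$ involves only the letter distributions, because
\begin{equation}\label{eq:varsigma}
\varsigma^2\asymp\Big(k\sum_xp(x)^2-1\Big)+\Big(k\sum_xq(x)^2-1\Big).
\end{equation}
Indeed, $N^{-1}\Var\sum_{i\le N}\alpha(X_i)$ is at least $\E\Var(\alpha(X_1)\mid Z_1)$, by conditioning on $Z$. It is at most $C\Var\alpha(X_1)$, by geometric mixing. By~\eqref{eq:model}, both bounds are comparable to the variance of $\alpha$ under the uniform law, which is $(k\sum q^2-1)/(ks)^2$. The same applies to $\beta$.

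\begin{cor}
In the setting of Theorem~\ref{thm:main}, suppose that the right-hand side of~\eqref{eq:varsigma} is bounded away from zero.

(i) If $k/\sqrt n\to0$, then $\Var LC_n\sim\varsigma^2sn$ and $(LC_n-\E LC_n)/(\varsigma\sqrt{sn})\Rightarrow\mathcal N$.

(ii) If $\varsigma(s^2n)^{1/6}\to\tau\in[0,\infty)$, then
\[
\frac{LC_n-\E LC_n}{(sn^2)^{1/6}}\Rightarrow\chi-\E\chi+\tau\mathcal N.
\]
The case $\tau=0$ is the case $k/\sqrt n\to\infty$.

In particular, $LC_n$ is asymptotically normal if and only if $k=o(\sqrt n)$.
\end{cor}

\begin{proof}
The ratio of the two coefficients in~\eqref{eq:limit} is $\varsigma(s^2n)^{1/6}\asymp(n/k^2)^{1/6}$. If $k\ne o(\sqrt n)$, then (ii) applies along a subsequence. Its limit is not normal, by Cram\'er's theorem, since $\chi$ is not normal.
\end{proof}

When $p$ and $q$ are uniform, $s=1/k$ and $\varsigma=0$, and Theorem~\ref{thm:main} reads as follows.

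\begin{cor}
In the setting of Theorem~\ref{thm:main}, let $p$ and $q$ be uniform, as they are for iid uniform letters. If $n^{1/(2+\kappa)}\le k\le n^{3/2}$, then $\Var LC_n\sim(n^2/k)^{1/3}\Var\chi$ and
\[
\frac{LC_n-\E LC_n}{(n^2/k)^{1/6}}\Rightarrow\chi-\E\chi.
\]
\end{cor}

\begin{rem}
So $k\asymp\sqrt n$ is the threshold when a letter distribution stays away from uniform, and it is not a threshold when both are uniform. For uniform letters, our results do not reach below $k=n^{1/(2+\kappa)}$, and $\kappa$ has not been optimized. Fixed alphabets are not covered, nor are two words that share their hidden chain as in~\cite{HK1}.
\end{rem}

\begin{thebibliography}{99}\small
\bibitem{AD} D. Aldous and P. Diaconis. Hammersley's interacting particle process and longest increasing subsequences. \emph{Probab. Theory Related Fields} 103, 1995.
\bibitem{BDJ} J. Baik, P. Deift and K. Johansson. On the distribution of the length of the longest increasing subsequence of random permutations. \emph{J. Amer. Math. Soc.} 12, 1999.
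\bibitem{BO} A. Borodin and A. Okounkov. A Fredholm determinant formula for Toeplitz determinants. \emph{Integral Equations Operator Theory} 37, 2000.
\bibitem{C0} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34, 2006.
\bibitem{C1} S. Chatterjee. A new method of normal approximation. \emph{Ann. Probab.} 36, 2008.
\bibitem{CH} I. Corwin and A. Hammond. Brownian Gibbs property for Airy line ensembles. \emph{Invent. Math.} 195, 2014.
\bibitem{Ge} I. Gessel. Symmetric functions and P-recursiveness. \emph{J. Combin. Theory Ser. A} 53, 1990.
\bibitem{GTW} J. Gravner, C. Tracy and H. Widom. A growth model in a random environment. \emph{Ann. Probab.} 30, 2002.
\bibitem{GPV} M. Guo, G. Papanicolaou and S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. \emph{Comm. Math. Phys.} 118, 1988.
\bibitem{HI} C. Houdr\'e and \"U. I\c{s}lak. A central limit theorem for the length of the longest common subsequences in random words. \emph{Electron. J. Probab.} 28, 2023.
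\bibitem{HK1} C. Houdr\'e and G. Kerchev. On the rate of convergence for the length of the longest common subsequences in hidden Markov models. arXiv:1712.09881.
\bibitem{HK2} C. Houdr\'e and G. Kerchev. Normal approximation for functions of hidden Markov models. arXiv:1912.12480.
\bibitem{HKi} C. Houdr\'e and D. Kidonakis. Markovian random words, a Gaussian random matrix model and beyond. arXiv:2610.12950.
\bibitem{HL} C. Houdr\'e and T. Litherland. On the limiting shape of Young diagrams associated with Markov random words. arXiv:1110.4570.
\bibitem{KLM} M. Kiwi, M. Loebl and J. Matou\v{s}ek. Expected length of the longest common subsequence for large alphabets. \emph{Adv. Math.} 197, 2005.
\bibitem{LRP} R. Lachi\`eze-Rey and G. Peccati. New Berry--Esseen bounds for functionals of binomial point processes. \emph{Ann. Appl. Probab.} 27, 2017.
\bibitem{LM} J. Lember and H. Matzinger. Standard deviation of the longest common subsequence. \emph{Ann. Probab.} 37, 2009.
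\bibitem{LoM} M. L\"owe and F. Merkl. Moderate deviations for longest increasing subsequences: the upper tail. \emph{Comm. Pure Appl. Math.} 54, 2001.
\bibitem{LMR} M. L\"owe, F. Merkl and S. Rolles. Moderate deviations for longest increasing subsequences: the lower tail. \emph{J. Theoret. Probab.} 15, 2002.
\bibitem{MN} S. Majumdar and S. Nechaev. Exact asymptotic results for the Bernoulli matching model of sequence alignment. \emph{Phys. Rev. E} 72, 2005.
\bibitem{MSZ} J. Martin, A. Sly and L. Zhang. Convergence of the environment seen from geodesics in exponential last-passage percolation. arXiv:2106.05242.
\bibitem{Pa} D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{Sep} T. Sepp\"al\"ainen. Increasing sequences of independent points on the planar lattice. \emph{Ann. Appl. Probab.} 7, 1997.
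\bibitem{Si} B. Simon. \emph{Trace Ideals and Their Applications}, 2nd edition. American Mathematical Society, 2005.
\bibitem{St} R. Stanley. \emph{Enumerative Combinatorics}, Volume 2. Cambridge University Press, 1999.
\bibitem{Ta} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\end{thebibliography}

\end{document}
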